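# A short proof of the characterization of attainable concordance signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of McNeil, Nešlehová and Smith that every copula shares its concordance signature with exactly one mixture of extremal copulas, whose weights are the unique solution of a square linear system. Existence is obtained by asking which of two independent observations from a mixture lies farther from the centre of the unit cube. Uniqueness is obtained by reversing the sign of one coordinate in a finite sum. The description of Kendall's tau matrices as the cut polytope and a closed formula for the weights are derived from the same two arguments.

## 1 Introduction

Rank correlations in a risk model often come from separate data sets or from expert opinion. Before they are used, one must know whether any single distribution has all of them. For matrices of Kendall's tau, Hofert and Koike (2019) showed that membership of the cut polytope is necessary. McNeil, Nešlehová and Smith (2022) showed that it is also sufficient. They deduced this from their main theorem, which treats concordance probabilities of all orders at once: those of any copula are reproduced by a unique mixture of the extremal copulas studied by Tiit (1996). Later work includes Mutti and Semeraro (2023) on these mixtures and Hansen (2026) on the volume of the attainable set of matrices. We know of no proof of the full theorem other than the original one.

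That proof rests on Propositions 1, 2, 4 and 5 of McNeil et al. (2022). The signature of a mixture $C$ is found by expanding $\int C\,dC$ over pairs of extremal copulas, evaluating three kinds of terms, collapsing the resulting quadratic expression and passing to margins. For uniqueness, mixtures are put in bijection with radially symmetric Bernoulli laws. An inclusion–exclusion recursion recovers the odd-order moments of such a law from the even-order ones, and the moments determine the law. A perturbation argument then turns uniqueness among probability vectors into linear independence.

In this paper we replace these steps by two direct arguments of a few lines each. The first shows that the sign pattern of the difference of two observations from a mixture is distributed according to the mixture weights. It deals with all margins simultaneously and involves no integration. The second shows that the rows of the coefficient matrix are linearly independent, without the Bernoulli bijection, the recursion, the moment theorem or the perturbation.

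Some ingredients are borrowed. The sign vector of a difference is used for pairs of variables by Hofert and Koike (2019), and identity (1) below is taken from the proof of McNeil et al. (2022). Our way of sampling a mixture is a centred form of the construction used in those papers and by Huber and Marić (2015). The fact that a sum of two numbers has the sign of the one with larger modulus is familiar from Wilcoxon's signed-rank statistic. The products of signs in Section 4 are the Walsh functions, and the sums computed there are standard in Boolean Fourier analysis (O'Donnell, 2014). Marchetti and Wermuth (2016) use the same functions to parametrize radially symmetric Bernoulli laws. No result from these sources is assumed.

## 2 Concordance signatures and sign patterns

Fix $d\ge2$, and put $\mathcal D=\{1,\dots,d\}$ and $N=2^{d-1}$. Let $\mathcal E$ be the family of the $N$ subsets of $\mathcal D$ of even size, including $\emptyset$. A copula is a distribution function on $[0,1]^d$ with standard uniform margins. Inequalities and signs of vectors are taken componentwise.

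**Definition 1.** Let $\boldsymbol U$ and $\boldsymbol U'$ be independent observations from a copula $C$. Set $\kappa_\emptyset(C)=1$ and, for non-empty $I\subseteq\mathcal D$,
$$
\kappa_I(C)=\mathbb P(\boldsymbol U_I\le\boldsymbol U'_I\ \text{ or }\ \boldsymbol U'_I\le\boldsymbol U_I),
$$
where $\boldsymbol U_I=(U_i:i\in I)$. These numbers form the *full concordance signature* of $C$. The *even concordance signature* is $\boldsymbol\kappa(C)=(\kappa_I(C):I\in\mathcal E)$.

List the vectors in $\{-1,1\}^d$ with first entry $1$ as $\boldsymbol v_1,\dots,\boldsymbol v_N$. We say that $\boldsymbol z\in\mathbb R^d$ has *pattern* $k$ if $\operatorname{sign}(\boldsymbol z)=\pm\boldsymbol v_k$. A vector without zero entries has exactly one pattern. Since $\boldsymbol U-\boldsymbol U'$ almost surely has no zero entries, the numbers
$$
q_k(C)=\mathbb P(\boldsymbol U-\boldsymbol U'\text{ has pattern }k),\qquad k=1,\dots,N,
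$$
form a probability vector $\boldsymbol q(C)$.

For $\boldsymbol x\in\{-1,1\}^d$, let $a_I(\boldsymbol x)$ equal $1$ if $\boldsymbol x$ is constant on $I$ and $0$ otherwise. Thus $a_\emptyset=1$ and $a_I(-\boldsymbol x)=a_I(\boldsymbol x)$. By Definition 1, $\kappa_I(C)$ is the probability that $\operatorname{sign}(\boldsymbol U-\boldsymbol U')$ is constant on $I$, so
$$
\kappa_I(C)=\sum_{k=1}^N a_I(\boldsymbol v_k)\,q_k(C),\qquad I\subseteq\mathcal D. \tag{1}
$$
Let $A_d$ be the $N\times N$ matrix with columns $\boldsymbol a_k=(a_I(\boldsymbol v_k):I\in\mathcal E)$. For even sets, (1) reads
$$
\boldsymbol\kappa(C)=A_d\,\boldsymbol q(C). \tag{2}
$$

## 3 Mixtures of extremal copulas

**Definition 2.** Let $T$ be uniform on $[-\frac12,\frac12]$. The *extremal copula* $C^{(k)}$ is the distribution function of $\frac12\boldsymbol 1+T\boldsymbol v_k$. For a probability vector $\boldsymbol w$, the *extremal mixture copula* with weights $\boldsymbol w$ is $C_{\boldsymbol w}=\sum_{k=1}^N w_kC^{(k)}$.

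This agrees with the usual definition. With $U=\frac12+T$, the $j$th coordinate equals $U$ when $v_{k,j}=1$ and $1-U$ when $v_{k,j}=-1$.

When two observations from a mixture are compared, the one farther from the centre decides the pattern. This gives our first proposition.

**Proposition 1.** *For every probability vector $\boldsymbol w$ we have $\boldsymbol q(C_{\boldsymbol w})=\boldsymbol w$.*

*Proof.* Take independent $K,K',T,T'$, where $K,K'$ have law $\boldsymbol w$ and $T,T'$ are uniform on $[-\frac12,\frac12]$. Then $\boldsymbol U=\frac12\boldsymbol 1+T\boldsymbol v_K$ and $\boldsymbol U'=\frac12\boldsymbol 1+T'\boldsymbol v_{K'}$ are independent observations from $C_{\boldsymbol w}$, and
$$
\boldsymbol U-\boldsymbol U'=T\boldsymbol v_K-T'\boldsymbol v_{K'}.
$$
In every coordinate the two terms have moduli $|T|$ and $|T'|$. Hence the pattern is $K$ if $|T|>|T'|$ and $K'$ if $|T|<|T'|$. Each of these events has probability $\frac12$ and is independent of $(K,K')$, so $q_k(C_{\boldsymbol w})=\frac12w_k+\frac12w_k=w_k$. ∎

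## 4 Characterization of attainable signatures

It remains to show that no information is lost in (2). For $J\subseteq\mathcal D$ write $\boldsymbol x^J=\prod_{j\in J}x_j$, with $\boldsymbol x^\emptyset=1$.

**Proposition 2.** *The matrix $A_d$ is invertible.*

*Proof.* Otherwise its rows satisfy a non-trivial linear relation. Since $a_I(-\boldsymbol x)=a_I(\boldsymbol x)$, this means that
$$
\sum_{I\in\mathcal E}c_I\,a_I(\boldsymbol x)=0\qquad\text{for all }\boldsymbol x\in\{-1,1\}^d.
$$
Choose a largest set $J\in\mathcal E$ with $c_J\ne0$, multiply by $\boldsymbol x^J$ and sum over $\boldsymbol x$.

Any other $I$ with $c_I\neq0$ omits some $j\in J$. Reversing the sign of $x_j$ preserves $a_I(\boldsymbol x)$ and negates $\boldsymbol x^J$, so this $I$ contributes zero. We are left with $c_J\sum_{\boldsymbol x}a_J(\boldsymbol x)\,\boldsymbol x^J=0$. But $|J|$ is even, so $\boldsymbol x^J=1$ whenever $\boldsymbol x$ is constant on $J$. The last sum is therefore positive, which contradicts $c_J\ne0$. ∎

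We can now prove Theorem 1 of McNeil et al. (2022).

**Theorem 1.** *For every $d$-dimensional copula $C$, exactly one extremal mixture copula $C^*$ satisfies $\boldsymbol\kappa(C^*)=\boldsymbol\kappa(C)$. Its weight vector is the only solution in $\mathbb R^N$ of*
$$
\boldsymbol\kappa(C)=\sum_{k=1}^N w_k\boldsymbol a_k. \tag{3}
$$
*This solution is $\boldsymbol q(C)$, so its entries are non-negative and sum to one.*

*Proof.* By (2) and Proposition 1, $\boldsymbol\kappa(C_{\boldsymbol w})=A_d\boldsymbol w$ for every probability vector $\boldsymbol w$. Thus $C_{\boldsymbol w}$ has the even signature of $C$ if and only if $\boldsymbol w$ solves (3). The probability vector $\boldsymbol q(C)$ solves (3) by (2), and no other real vector does by Proposition 2. ∎

**Remark 1.** Since $\boldsymbol q(C^*)=\boldsymbol q(C)$, identity (1) shows that the full signatures of $C$ and $C^*$ agree as well. The proof also shows that the attainable even signatures form the simplex with vertices $\boldsymbol a_1,\dots,\boldsymbol a_N$.

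## 5 Applications

The proof of the theorem is complete. We record one further consequence of each of its two arguments.

### 5.1 Matrices of Kendall's tau

The Kendall matrix $P_\tau(C)$ has entries $2\kappa_{\{i,j\}}(C)-1$. The next statement is Theorem 3 of McNeil et al. (2022).

**Corollary 1.** *The Kendall matrices of $d$-dimensional copulas form the cut polytope, that is, the convex hull of the matrices $\boldsymbol v_k\boldsymbol v_k^\top$.*

*Proof.* Since $2a_{\{i,j\}}(\boldsymbol x)-1=x_ix_j$, identity (1) gives $P_\tau(C)=\sum_kq_k(C)\,\boldsymbol v_k\boldsymbol v_k^\top$. By Proposition 1, $\boldsymbol q(C)$ ranges over all probability vectors. ∎

### 5.2 A formula for the weights

Let $n_I=\sum_k a_I(\boldsymbol v_k)$, so that $n_\emptyset=2^{d-1}$ and $n_I=2^{d-|I|}$ for $I\ne\emptyset$. The Euler numbers $E_0=1,\ E_2=-1,\ E_4=5,\dots$ are defined by
$$
\sum_{r=0}^m\binom{2m}{2r}E_{2r}=0,\qquad m\ge1. \tag{4}
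$$
Their use for inverting sums over even subsets is classical; see Stanley (1976).

**Corollary 2.** *For any real vector $\boldsymbol\kappa=(\kappa_I:I\in\mathcal E)$, the solution of $A_d\boldsymbol w=\boldsymbol\kappa$ is*
$$
w_k=\sum_{\substack{L,J\in\mathcal E\\ L\subseteq J}}E_{|J|-|L|}\,\frac{\kappa_L}{n_L}\,\boldsymbol v_k^J. \tag{5}
$$
*The vector $\boldsymbol\kappa$ is the even signature of a copula if and only if $\kappa_\emptyset=1$ and all the numbers (5) are non-negative.*

*Proof.* Let $I,J\in\mathcal E$. The sum
$$
\sum_k a_I(\boldsymbol v_k)\,\boldsymbol v_k^J=\frac12\sum_{\boldsymbol x\in\{-1,1\}^d}a_I(\boldsymbol x)\,\boldsymbol x^J
$$
vanishes if $J\not\subseteq I$, by the sign reversal in Proposition 2. It equals $n_I$ if $J\subseteq I$, because $|J|$ is even. With $\boldsymbol w$ defined by (5), it follows that
$$
(A_d\boldsymbol w)_I=n_I\sum_{\substack{L\in\mathcal E\\L\subseteq I}}\frac{\kappa_L}{n_L}\sum_{\substack{J\in\mathcal E\\L\subseteq J\subseteq I}}E_{|J|-|L|}=\kappa_I,
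$$
since by (4) the inner sum is zero unless $L=I$. The row $I=\emptyset$ gives $\sum_kw_k=\kappa_\emptyset$, and the last assertion follows from Remark 1. ∎

**Example 1.** Let $d=4$ and $\kappa_\emptyset=1$. Suppose that all six pairs have concordance probability $\kappa_2$, and write $\kappa_4=\kappa_{\mathcal D}$. According as the signs of $\boldsymbol v_k$ split the coordinates as $4+0$, $3+1$ or $2+2$, formula (5) gives
$$
w_k=\kappa_4,\qquad w_k=\tfrac12(3\kappa_2-1)-\kappa_4,\qquad w_k=1-2\kappa_2+\kappa_4.
$$
These are the weights found in Example 1 of McNeil et al. (2022).
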